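\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}
\SetKwInput{KwData}{Input}
\SetKwInput{KwResult}{Output}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{example}[proposition]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bv}{\bm{v}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Acc}{\mathsf{Acc}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\jac}{jac}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\Maj}{Maj}

\title{Approximate One-Block Quantifier Elimination\\ with Exponent $n+t$ instead of $nt$}
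\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eliminating $n$ existential quantifiers from a real formula of degree $D$ with $t\ge 2$ parameters can require $D^{\Omega(nt)}$ monomials, even if the output may be wrong on a set of measure zero. We show that the product $nt$ disappears once an exponentially small error is tolerated.

Given an existential formula on $s$ integer polynomials and a precision $b$, our probabilistic algorithm returns a quantifier-free formula which, on the cube $[-1,1]^t$, errs only within distance $2^{-b}$ of the boundary of the solution set, and only on a set of measure at most $2^{-b}$. Let $B=b+\lceil (n+t)\log_2(sD)\rceil$. The formula is a majority of majorities of polynomial inequalities of degree $B^{O(t)}$, and its bit length is $O(sD)^{n+t}B^{O(t^2)}$. The running time is polynomial in this bound and the input length. No regularity assumption or condition number is involved. For fixed $n,t,s$ and $b$ polylogarithmic in $D$, the output is quasi-linear in the number of coefficients of a dense input. We also prove that the exponent $n+t$ is optimal.
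\end{abstract}

\section{Introduction}

\paragraph*{Problem statement.}
Let $\bx=(x_1,\dots,x_n)$ and $\by=(y_1,\dots,y_t)$ with $n,t\ge1$. Let $f_1,\dots,f_s\in\ZZ[\bx,\by]$ have degree at most $D\ge2$ and coefficients of bit size at most $\tau$. Let $\Psi$ be a Boolean formula of length $|\Psi|$ in the atoms $f_i>0$, $f_i=0$, $f_i<0$. One-block quantifier elimination asks for a quantifier-free description of
\[
S=\{\by\in\RR^t \mid \exists \bx\in\RR^n\ \Psi(\bx,\by)\}.
\]
Le and Safey El Din \cite{LS21} study the variant in which the description may be wrong on a set of measure zero. They argue that this is enough for applications, where a large part of $S$ suffices or the parameters are known only up to noise. This relaxation led to a much faster implementation, but the exponent in its complexity is still of order $nt$.

The same motivation justifies a slightly weaker requirement. For an integer $b\ge1$, we call a quantifier-free formula $\Phi(\by)$ a \emph{$2^{-b}$-solution} if the following hold.
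\begin{itemize}
\item[(P1)] For every $\by\in[-1,1]^t$ there is $\by'$ with $\|\by-\by'\|_\infty\le2^{-b}$ such that $\Phi(\by)$ holds if and only if $\by'\in S$.
\item[(P2)] The set of $\by\in[-1,1]^t$ at which $\Phi$ and $S$ disagree has measure at most $2^{-b}$.
\end{itemize}
Thus each answer of $\Phi$ is the exact answer for slightly perturbed parameters. Other boxes are handled by rescaling. The quantified variables are not assumed to be bounded, and the equations of $\Psi$ are not relaxed in this definition. We ask whether the exponent $nt$ is still needed when the cost is allowed to depend on $b$ polynomially for fixed $t$.

\begin{example}
The conditions $x_1=y_1^D$, $x_2=x_1^D$, \dots, $x_n=x_{n-1}^D$, $y_2>x_n^D$ define $S=\{y_2>y_1^\Delta\}$ with $\Delta=D^{n+1}$. Any description up to measure zero has degree at least $\Delta$. However, $y_1^\Delta<2^{-b}$ for $0\le y_1\le 1-b/\Delta$, and on the rest of $[0,1]$ a Taylor polynomial of degree $O(b)$ is within $2^{-b}$ of $y_1^\Delta$.
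\end{example}

\paragraph*{Prior works.}
Cylindrical algebraic decomposition \cite{Col} is doubly exponential in $n+t$. The algorithms of \cite{Ren,BPR96} eliminate one block exactly with $(sD)^{O(nt)}$ arithmetic operations. Elimination for almost all parameters is studied in \cite{DSW,HS}. For generic equations, the algorithm of \cite{LS21}, which is based on the parametric Hermite matrices of \cite{LS22}, makes the exponents explicit. For fixed $n$ and $t$, its output has degree $O(D^{n+1})$ and its cost is $D^{(n+1)(4t+2)}$ up to logarithmic factors. Hermite matrices are extended to systems with inequalities and generically finite fibers in \cite{GS}.

Approximate methods include subdivision \cite{Rat}, $\delta$-decision procedures \cite{GAC} and semidefinite hierarchies converging in measure \cite{Las,MHL}. These works give no worst-case bound polynomial in the number $b$ of correct bits. Closer to our method are the smooth parametrizations of Yomdin and Gromov \cite{Yom87,Gro} and their use for piecewise polynomial approximation \cite[Sec.~5.3]{Yom15}. Binyamini and Novikov \cite{BN} bound the number of $C^r$-charts by a polynomial in $r$ and in the degree. The exponent of the degree is an unspecified function of the dimension, so this does not separate $n+t$ from $nt$. We know of no earlier bound for our problem that is polynomial in $b$ for fixed $t$ and has an exponent of $D$ linear in $n+t$.

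\paragraph*{Main results.}
We write $\Maj$ for the connective that is true when more than half of its arguments are true. Throughout,
\[
B=b+\lceil (n+t)\log_2(sD)\rceil .
\]

\begin{theorem}\label{thm:main}
There are an absolute constant $c$ and a probabilistic algorithm which, for every input $(\Psi,b)$, returns with probability at least $2/3$ a $2^{-b}$-solution of the form
\[
\Phi(\by)=\Maj_j\ \Maj_k\ \bigl(q_{jk}(\by)>0\bigr),\qquad q_{jk}\in\ZZ[\by].
\]
The degrees and the coefficient bit sizes of the $q_{jk}$ are at most $B^{ct}$. With the $q_{jk}$ written densely, the bit length of $\Phi$ is at most
\[
(c\,sD)^{n+t}\,B^{ct^2}.
\]
The algorithm uses at most $\bigl(\tau\,|\Psi|\,(sD)^{n+t}B^{t^2}\bigr)^{c}$ bit operations.
\end{theorem}

The bound on the length does not depend on $\tau$. For fixed $t$, the output degree is polynomial in $n$, $\log(sD)$ and $b$. For fixed $n,t,s$ and $b=(\log D)^{O(1)}$, the length is $D^{n+t}(\log D)^{O(1)}$, while a dense input has $\Theta(D^{n+t})$ coefficients. Majority has Boolean formulas of polynomial size that are easy to construct \cite{Weg}. Hence we also get an ordinary formula, using only $\wedge,\vee,\neg$, of length $(sD)^{O(n+t)}B^{O(t^2)}$.

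The second theorem shows that the exponent $n+t$ cannot be lowered, and that a positive error is needed to reach it.

\begin{theorem}\label{thm:lower}\leavevmode
\begin{itemize}
\item[(a)] Fix $n,t\ge1$. There are $c_1,c_2>0$ such that, for all large $D$ and all $b\ge c_1\log D$, there are $2^{c_2D^{n+t}}$ inputs, each a single equation of degree at most $D$, no two of which have a common $2^{-b}$-solution. Hence every binary encoding of solutions needs $\Omega(D^{n+t})$ bits in the worst case.
\item[(b)] Let $t\ge2$ and $\Delta=D^{n+1}$. There is an input with $s=n+1$ such that every quantifier-free formula agreeing with $S$ almost everywhere in $[-1,1]^t$ contains a polynomial of degree at least $\Delta$ with at least $\binom{\Delta+t-1}{t-1}$ nonzero terms.
\end{itemize}
\end{theorem}

Part (b) is a version of the classical repeated powering example (see \cite{DH}), included for comparison. It concerns polynomials written by their coefficients, and says nothing about determinantal or straight-line encodings.

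Theorem~\ref{thm:main} has some limitations. The error is two-sided, and $\Phi$ is not in disjunctive normal form. Because of the factor $B^{ct^2}$, the theorem improves on exact elimination only when $t\log B$ is small compared with $n\log(sD)$. We have not optimized $c$ or implemented the algorithm.

The proof replaces $S$ by the function $N(\by)$ that counts certain real solutions of a square system. Counting is additive, so Stokes' formula applies to it. We use this formula $t$ times, lowering the dimension of the solution manifold by one each time, until only points remain. Each point gives a polynomial map of low degree on $[0,1]^t$, and $N$ is close to a signed sum of the topological degrees of these maps. Every condition in this construction concerns a single point $(\bx,\by)$. We never compare two solutions above the same $\by$, so B\'ezout's bound is applied to only one copy of the $n$ equations. Hermite matrices are needed only for the final maps.

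The reduction to counting combines the thickening of \cite{GV} with a deformation in the style of \cite{Ren,BPR96}. The use of Stokes' formula is modelled on the homotopy formula for currents \cite{FF}. Writing a degree as a sum of signs of polynomials goes back to \cite{PS,CK}. The grid and translation arguments follow Koiran \cite{Koi95,Koi99}. The new part of the proof is Section~\ref{sec:cubes}.

\paragraph*{Structure of the paper.}
Section~\ref{sec:prelim} lists the known results that we use. Section~\ref{sec:count} constructs the counting function, and Section~\ref{sec:cubes} approximates it. Section~\ref{sec:algo} gives the algorithm and its correctness proof. Its cost is bounded in Section~\ref{sec:cost}. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

Except in Section~\ref{sec:lower}, the constants in $O(\cdot)$ are absolute. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm.

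\paragraph{Exact elimination.}
Consider an existential formula with $k$ quantified and $k'$ free variables, on $p$ real polynomials of degree at most $d\ge2$. It is equivalent to a quantifier-free formula on $(pd)^{O(kk')}$ polynomials of degree $d^{O(k)}$. If the input has integer coefficients of bit size $\tau$, the output has integer coefficients of bit size $\tau d^{O(kk')}$ \cite[Thm.~14.16]{BPR}. In particular, the set defined by the formula meets any line in $(pd)^{O(k)}$ intervals, where points count as intervals. We use these bounds but never run this elimination.

\paragraph{Counting bounds.}
A solution of a square polynomial system is \emph{nondegenerate} if the Jacobian determinant does not vanish there. By B\'ezout's inequality, the number of such solutions is at most the product of the degrees. An algebraic subset of $\RR^k$ defined in degree at most $d$ has at most $(2d)^k$ connected components, and $p$ polynomials of degree at most $d$ realize $O(pd)^k$ sign conditions \cite[Ch.~7]{BPR}.

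\paragraph{Hermite matrices.}
Let $I\subset\RR[\xi_1,\dots,\xi_t]$ be a zero-dimensional ideal and $h$ a polynomial. The signature of the form $(p,q)\mapsto\mathrm{Tr}(hpq)$ on $\RR[\xi]/I$ is the sum of $\sign h$ over the real zeros of $I$ \cite{PRS}, \cite[Thm.~4.100]{BPR}. If the leading principal minors $m_0=1,m_1,\dots,m_\delta$ of a real symmetric matrix are nonzero, its signature is $\sum_k\sign(m_{k-1}m_k)$.

\paragraph{Sampling.}
Suppose that a family of sets cuts out at most $\Pi(K)$ subsets from any $K$ points. Draw $K\ge32$ independent points from a distribution with finite support. By \cite{VC}, with probability at least $1-4\Pi(2K)e^{-K/128}$, the empirical frequency of every set of the family is within $1/4$ of its probability.

The \emph{$G$-grid} of a cube in $\RR^t$ is the set of centers of its $G^t$ equal subcubes.

\begin{lemma}[\cite{Koi95}]\label{lem:grid}
Let $A$ be a semi-algebraic set that meets each axis-parallel line in at most $\kappa$ intervals. The proportion of the $G$-grid of a cube $C$ that lies in $A$ differs from $\vol(A\cap C)/\vol(C)$ by at most $t\kappa/G$.
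\end{lemma}

\begin{proof}
For $t=1$, each interval contributes an error of at most $1/G$. In general, replace Lebesgue measure by the grid measure one coordinate at a time.
\end{proof}

\section{Reduction to real root counting}\label{sec:count}

\subsection{An auxiliary square system}

Let $R_1,\dots,R_4$ be positive numbers. Put $p_0=R_1-|\bx|^2$, and let $p_1,\dots,p_{4s}$ be the polynomials
\[
R_1f_i-1,\qquad -R_1f_i-1,\qquad 1-R_2f_i,\qquad 1+R_2f_i\qquad(1\le i\le s).
\]
We define a Boolean function $\Acc$ with one argument for each $p_k$. Its arguments \emph{certify} the sign $+$ for $f_i$ if the first of the four arguments attached to $f_i$ is true. They certify the sign $-$ if the second is true, and the sign $0$ if the last two are true. The function $\Acc$ is true when the argument of $p_0$ is true and one can pick a certified sign for every $f_i$ so that $\Psi$ holds. It is monotone.

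Set $E=8sD+4$, $P=\prod_k p_k$ and
\begin{equation}\label{eq:F}
F_i=x_i^E-1-R_3\,\frac{\partial (P^2)}{\partial x_i}\quad(1\le i\le n),\qquad J=\det\jac_{\bx}(F).
\end{equation}
The polynomial $F_i-x_i^E$ has degree less than $E$ in $(\bx,\by)$. Hence $F$ is a Gr\"obner basis with leading monomials $x_i^E$. Consider the formulas
\begin{align*}
\Theta_1(\by)&:\quad\exists\bx\quad \Acc\bigl((p_k>0)_k\bigr),\\
\Theta_2(\by)&:\quad\exists\bx\quad F=0\ \wedge\ \Acc\bigl((R_4p_k\ge1)_k\bigr),\\
\Theta_3(\by)&:\quad\exists\bx,\bv\quad F=0\ \wedge\ |\bv|^2=1\ \wedge\ R_4\,|\jac_{\bx}(F)\bv|^2\le1.
\end{align*}
We call $\by$ \emph{good} if $\Theta_1(\by)$ and $\Theta_2(\by)$ are both equivalent to $\by\in S$, and $\Theta_3(\by)$ is false.

\begin{lemma}\label{lem:good}
A fixed $\by\in\RR^t$ is good when $1\ll R_1\ll R_2\ll R_3\ll R_4$, that is, when each $R_i$ is large enough in terms of $\by$ and of the preceding ones.
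\end{lemma}

\begin{proof}
A witness for $\by\in S$ is a witness for $\Theta_1$ once $R_1$ is large. Conversely, fix $R_1$ and suppose that $\Theta_1$ holds for a sequence $R_2\to\infty$. Along a subsequence, the certified signs that are picked are constant and the witnesses converge. The $f_i$ have exactly these signs at the limit, so $\by\in S$.

By monotonicity, $\Theta_2$ implies $\Theta_1$. Suppose that $\Theta_1$ holds. Its witnesses form a bounded open set, and $P(\cdot,\by)$ is not identically zero for large $R_1,R_2$. So the set of witnesses contains a connected component $\Omega$ of $\{P(\cdot,\by)\ne0\}$. The function
\[
R_3P^2-\sum_i\bigl(x_i^{E+1}/(E+1)-x_i\bigr)
\]
has gradient $-F$. As $P$ vanishes on the boundary of $\Omega$, the maximum of this function on $\overline\Omega$ is attained in $\Omega$ for large $R_3$. The maximizer is a witness for $\Theta_2$ when $R_4$ is large.

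Finally, for fixed $\by,R_1,R_2$, the algebra $\RR[R_3][\bx]/\langle F\rangle$ is free of finite rank over $\RR[R_3]$. The determinant of multiplication by $J$ is a polynomial in $R_3$ which is nonzero at $R_3=0$. For large $R_3$, the finitely many solutions of $F=0$ are therefore nondegenerate. Then $\Theta_3$ is false for large $R_4$.
\end{proof}

\subsection{Choice of the constants}

\begin{proposition}\label{prop:R}
Given an integer $\beta\ge1$, one can compute an integer $\Lambda=(\tau+\beta)(sD)^{O(n+t)}$ such that, for $R_i=2^{\Lambda^i}$, the points of $[-\frac12,\frac12]^t$ that are not good have measure at most $2^{-\beta}$.
\end{proposition}

\begin{proof}
Whatever the $R_i$ are, these points meet each line in at most $\kappa_1=(nsD)^{O(n)}$ intervals. Let $G=t\kappa_12^\beta$. By Lemma~\ref{lem:grid}, it suffices to make every point of the $G$-grid good.

Fix a grid point and regard $R_1,\dots,R_4$ as the free variables of the $\Theta_i$. These formulas have at most $2n$ quantified variables and degree $O(sD)$. By exact elimination, their truth depends only on the signs of integer polynomials in $R_1,\dots,R_4$ whose degrees and bit sizes are at most some $\Lambda_0=(\tau+\beta)(sD)^{O(n+t)}$.

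Take $\Lambda=7\Lambda_0$, and order monomials lexicographically with $R_4\succ\dots\succ R_1$. At $R_i=2^{\Lambda^i}$, the leading monomial of such a polynomial exceeds each other monomial by a factor of at least $2^{6\Lambda_0}$. The absolute values of the coefficients sum to at most $2^{5\Lambda_0}$. So the polynomial has the sign of its leading coefficient, as it does for $1\ll R_1\ll\dots\ll R_4$. Lemma~\ref{lem:good} concludes.
\end{proof}

We fix these values of the $R_i$. A \emph{threshold} is a rational number in $(0,1)$. Each occurrence of $\gamma$ below denotes a separate threshold, to be chosen in Lemma~\ref{lem:size}. The \emph{initial tests} are the polynomials
\begin{equation}\label{eq:tests}
R_4p_k-\gamma\ \ (0\le k\le 4s),\qquad R_4^nJ^2-\gamma,\qquad 2(1-y_j^2)-\gamma\ \ (1\le j\le t).
\end{equation}
Give a sign vector of these tests the weight $1$ if the last $t+1$ tests are positive and $\Acc$ holds for the positivity of the others. Give it the weight $0$ otherwise. Let $N(\by)$ be the number of real solutions of $F(\cdot,\by)=0$ of weight $1$.

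If $N(\by)>0$, then $\Theta_1(\by)$ holds. If $\Theta_3(\by)$ is false, then $R_4^nJ^2>1$ at every real solution, so a witness for $\Theta_2(\by)$ has weight $1$ when $\|\by\|\le\frac12$. Thus, for any thresholds,
\begin{equation}\label{eq:NS}
N(\by)>0\iff\by\in S\qquad\text{for every good }\by\in[-\tfrac12,\tfrac12]^t.
\end{equation}

\section{Approximation by polynomial cubes}\label{sec:cubes}

Let $L$ be an integer with $L\ge(n+t)\log_2E$ and $t(L+1)^t\le2^L$. For $0\le r\le t$, let $\cP_r$ be the space of polynomial maps $\RR^r\to\RR^t$ of degree at most $L$ in each variable. Through coefficients, we identify it with $\RR^m$, where $m=t(L+1)^r\le 2^L$. For a polynomial map $\psi:\RR^t\to\RR^t$, put
\[
\ind_\psi(\by)=\sum_{\xi\in(0,1)^t,\ \psi(\xi)=\by}\sign\det\jac(\psi)(\xi).
\]
If $\omega=\chi\,dy_1\wedge\dots\wedge dy_t$, the change of variables formula gives
\begin{equation}\label{eq:ind}
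\int_{[0,1]^t}\psi^*\omega=\int_{\RR^t}\chi\,\ind_\psi .
\end{equation}
In this section we approximate $N$ by an integer combination of few functions $\ind_\psi$ with $\psi\in\cP_t$.

\subsection{Choice of a coordinate}

The next lemma finds, along a trajectory of a vector field, a coordinate in which a given map looks like a polynomial. The coordinate is a rescaled derivative of the map itself. It belongs to a short list that does not depend on the point, and the conclusion can be checked at that point alone.

\begin{lemma}\label{lem:coord}
Let $X$ be a smooth vector field near a point $z$ of a manifold, and $\phi$ a smooth map to $\RR^m$ with $m\le2^L$. Assume $\|\phi(z)\|\le1$ and $2\le\|X\phi(z)\|\le2m$. Then there are integers
\begin{equation}\label{eq:range}
1\le i\le m,\quad 1\le j\le2L^2,\quad 0\le\mu\le6L^3,\quad |a|\le256,\quad \ell\in\{0,L\}
\end{equation}
with the following property. Put $u=2^{8-\mu}X^{j-1}\phi_i-a$ and $Y=X/(Xu)$. Then $|Xu(z)|\ge2$, and $u$ and all coordinates of
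\begin{equation}\label{eq:controls}
\frac{Y^k\phi}{k!}\quad(1\le k\le\ell),\qquad 2^L\,\frac{Y^{\ell+1}\phi}{\ell!}
\end{equation}
have absolute value at most $1/2$ at $z$.
\end{lemma}

\begin{proof}
Let $A_0=1$, $A_k=\max(A_{k-1},\|X^k\phi(z)\|)$ and $\rho_k=A_k/A_{k-1}$. Then $\rho_1\ge2$. Start with $j=1$. While $\rho_j<4^L$ and some $k\in(j,j+L]$ has $\rho_k>2\rho_j$, replace $j$ by the least such $k$.

Each move at least doubles $\rho_j$. So there are at most $2L-1$ moves, and the final $j$ is at most $2L^2$. Write $\rho=\rho_j\ge2$. By induction on the moves, $\rho_k\le\min(\rho,2\cdot4^L)$ for all $k<j$. In particular $A_{j-1}\le2^{6L^3}$.

Choose $\mu$ with $A_{j-1}\le2^\mu<2A_{j-1}$. Since $\rho>1$, there is $i$ with $A_j=|X^j\phi_i(z)|$. The function $v=2^{-\mu}X^{j-1}\phi_i$ satisfies
\[
|v(z)|\le1,\qquad \rho/2\le|Xv(z)|\le\rho.
\]
Let $a$ be an integer nearest to $256v(z)$, so that $u=256v-a$. Then $|u(z)|\le1/2$ and $|Xu(z)|\ge128\rho$.

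If $\rho\ge4^L$, then $\|Y\phi(z)\|\le 2m/(128\cdot4^L)\le2^{-L-1}$, and we take $\ell=0$.

Otherwise $\rho_k\le2\rho$ for all $k\le j+L$, and we take $\ell=L$. For $1\le k\le L+1$,
\[
\|X^k\phi(z)\|\le A_k\le(2\rho)^k,\qquad |X^kv(z)|\le A_{j-1+k}/A_{j-1}\le(2\rho)^k .
\]
Let $\hat v(\theta)$ and $\hat\phi(\theta)$ be the Taylor polynomials of order $L+1$ of $v-v(z)$ and $\phi-\phi(z)$ along the trajectory of $X/(2\rho)$ through $z$. Their $k$-th coefficients are at most $1/k!$ in absolute value, and $\alpha=\hat v'(0)$ satisfies $|\alpha|\ge1/4$. For complex $\theta,\zeta$ with $|\theta|=1/8$ and $|\zeta|\le1/64$,
\[
|\hat v(\theta)-\zeta-\alpha\theta|\le e^{1/8}-\tfrac98+\tfrac1{64}<\tfrac1{32}\le|\alpha\theta|.
\]
By Rouch\'e's theorem, $\hat v(\theta)=\zeta$ has exactly one root $\theta(\zeta)$ with $|\theta|<1/8$. This root is simple, hence holomorphic in $\zeta$. The map $\hat\phi(\theta(\zeta))$ is bounded by $e^{1/8}-1<1$. For $1\le k\le L+1$, its $k$-th derivative at $0$ is $(X/Xv)^k\phi(z)=256^kY^k\phi(z)$. Cauchy's inequality gives $\|Y^k\phi(z)\|/k!\le4^{-k}$. It remains to note that $2^L(L+1)4^{-L-1}\le1/2$.
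\end{proof}

\subsection{A tree of weighted manifolds}

The set $W=\{F=0,\ J\ne0\}\subset\RR^{n+t}$ is a manifold on which $y_1,\dots,y_t$ are local coordinates. Let $\partial_1,\dots,\partial_t$ be the corresponding partial derivatives on $W$. By Cramer's rule, each $J\partial_j$ is a polynomial vector field that annihilates $F$. A function on an open set $U\subset W$ is \emph{regular} if it is given as a quotient of two elements of $\ZZ[\bx,\by]$ whose denominator has no zero in $U$.

A \emph{node of depth $r$} consists of
\begin{itemize}
\item a polynomial $Q$ such that $U=\{F=0,\ Q\ne0\}$ is contained in $W$;
\item regular functions $g_1,\dots,g_r$ on $U$, whose common zero set is denoted by $Z$;
\item a finite family $\cT$ of regular functions on $U$, called \emph{tests};
\item a \emph{weight} $w:\{\pm1\}^{\cT}\to\ZZ$ with $|w|\le2^r$;
\item a regular map $\phi:U\to\cP_r$ such that the constant term of $\phi(\bx,\by)$ is $\by$.
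\end{itemize}
The \emph{cell} of a sign vector $\epsilon$ is $Z_\epsilon=\{z\in Z\mid \epsilon_g\,g(z)\ge0\text{ for all }g\in\cT\}$. We shall maintain two properties.
\begin{itemize}
\item[(N1)] At each point of $Z$, the differentials on $W$ of $g_1,\dots,g_r$ and of the tests vanishing at that point are linearly independent.
\item[(N2)] If $w(\epsilon)\ne0$, then $Z_\epsilon$ is compact and $\|\phi\|\le1$ on it.
\end{itemize}
By (N1), $Z$ is a manifold of dimension $t-r$ or is empty, and the cells are manifolds with corners. We call a basis of a tangent space of $Z$ positive if, preceded by $\nabla g_1,\dots,\nabla g_r$, it is positive in the coordinates $\by$. For $r=t$, this gives each point of $Z$ the sign of $\det(\partial_jg_i)$.

The \emph{root} has $r=0$, $Q=J$, $\phi=\by$, and the tests \eqref{eq:tests} with their weight. It satisfies (N2): on a cell of weight $1$, we have $|\bx|^2\le R_1$ and $\|\by\|\le1$, and $|J|$ is bounded away from zero.

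We now define the children of a node of depth $r<t$.

\paragraph{Vector fields.}
For $I\subset\{1,\dots,t\}$ of size $r+1$, define a vector field $X_I$ by letting $X_Ih$ be the Jacobian determinant of $(g_1,\dots,g_r,h)$ with respect to $(\partial_j)_{j\in I}$. It is tangent to $Z$. Put
\[
\Gamma=\sum_{I}\sum_{i=1}^m(X_I\phi_i)^2,\qquad X^{(i)}=\frac{2m}{\Gamma}\sum_I(X_I\phi_i)\,X_I\quad(1\le i\le m).
\]
The $y_j$ are among the $\phi_i$, so (N1) gives $\Gamma>0$ on $Z$. The Cauchy--Schwarz inequality gives $\|X^{(i)}\phi\|\le2m$, and $\sum_iX^{(i)}\phi_i=2m$. So at each point of $Z$, some $X=X^{(i)}$ satisfies $2\le\|X\phi\|\le2m$.

\paragraph{Candidates.}
A \emph{candidate} $c$ is a choice of a field $X$ among the $X^{(i)}$ and of integers as in \eqref{eq:range}. It determines $u$, $Y$ and $\ell$. There are $L^{O(t)}$ candidates, and we list them in a fixed order. The tests of $c$ are
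\begin{equation}\label{eq:newtests}
(Xu)^2-1-\gamma,\qquad (Xu)^{4L+2}(1-h^2)-\gamma,
\end{equation}
where $h$ runs over $u$ and the coordinates of \eqref{eq:controls}. By induction on $k\ge1$, each coordinate of $(Xu)^{2k-1}Y^k\phi$ is a polynomial of degree $k$ in the derivatives of $u$ and $\phi$ along $X$ of order at most $k$. So these tests are regular on $U^+=U\cap\{\Gamma\ne0\}$, which contains $Z$.

Let $\cT^+$ consist of $\cT$ and the tests of all candidates. Its thresholds will be chosen so that (N1) holds with $\cT^+$ in place of $\cT$. For $\epsilon\in\{\pm1\}^{\cT^+}$, put $w_c(\epsilon)=w(\epsilon|_{\cT})$ if $c$ is the first candidate all of whose tests have sign $+1$ in $\epsilon$. Put $w_c(\epsilon)=0$ otherwise.

By (N2) and Lemma~\ref{lem:coord}, at every point of a cell of nonzero weight, some candidate has all its tests positive. Therefore
\begin{equation}\label{eq:split}
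w=\sum_cw_c\quad\text{at every point of $Z$ where no test vanishes.}
\end{equation}
Conversely, on a cell with $w_c\ne0$ the tests of $c$ are nonnegative, so
\begin{equation}\label{eq:bounds}
|Xu|\ge1,\qquad|u|\le1,\qquad\frac{\|Y^k\phi\|}{k!}\le1\ \ (0\le k\le\ell),\qquad\frac{\|Y^{\ell+1}\phi\|}{\ell!}\le2^{-L}.
\end{equation}

\paragraph{Children.}
There is one child for each candidate $c$ and each $g\in\cT^+$. Its polynomial is the product of $Q$ and the numerators of $\Gamma$ and $Xu$, so its open set is $U^+\cap\{Xu\ne0\}$. It has $g_{r+1}=g$, the tests $\cT^+\setminus\{g\}$, and the weight
\begin{equation}\label{eq:weight}
w'(\epsilon)=(-1)^r\bigl(w_c(\epsilon,+1)-w_c(\epsilon,-1)\bigr),
\end{equation}
where the last argument is the sign of $g$. Its map is
\begin{equation}\label{eq:phic}
\phi_c(z)=\sum_{k=0}^{\ell}\frac{Y^k\phi(z)}{k!}\,\bigl(-u(z)\sigma\bigr)^k\ \in\cP_{r+1}.
\end{equation}
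Here $\sigma$ is a new variable, placed before the $r$ variables of $\cP_r$.

The child satisfies (N1) because $\cT^+$ does. A cell of the child with nonzero weight is the face $\{g=0\}$ of a cell with $w_c\ne0$. It is thus compact, and $\|\phi_c\|\le1$ on it by \eqref{eq:bounds}. So the child satisfies (N2). The nodes of depth $t$ are the \emph{leaves}.

\subsection{Size of the tree}

\begin{lemma}\label{lem:size}\leavevmode
\begin{itemize}
\item[(a)] All polynomials in the construction have degree at most some $e=EL^{O(t)}$, and the tree has at most $E^tL^{O(t^2)}$ nodes.
\item[(b)] If the thresholds are independent uniform dyadic numbers in $(0,1)$ with a suitable number $L^{O(1)}$ of bits, then (N1) holds throughout with probability at least $9/10$.
\item[(c)] In that case, the sets $Z$ of the leaves have at most $E^{n+t}L^{O(t^2)}$ points in total.
\end{itemize}
\end{lemma}

\begin{proof}
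(a) Say that a family of regular functions has degree at most $d$ if it is written over a common denominator, with numerators and denominator of degree at most $d$. At depth $r$, let $e_r$ bound the degree of $Q$, of each test, and of the family formed by the $g_i$, the $\phi_i$ and the coefficients of the $\partial_j$. We may take $e_0=2nE$.

Taking minors shows that $\Gamma$ and the coefficients of $X$ have degree $O(te_r)$. Suppose that a family of functions and the coefficients of a vector field have degree at most $d$, with common denominator $q$. By the quotient rule, the derivatives of order at most $k$ have denominator $q^{2k+1}$ and degree at most $(2k+1)d$. We apply this to $X$, with $k=O(L^2)$. It follows that $u$, $Xu$, the tests \eqref{eq:newtests} and the map \eqref{eq:phic} have degree $L^{O(1)}e_r$. Hence $e_{r+1}\le L^{O(1)}e_r$, which gives $e$.

Let the \emph{cost} of a test be the larger of $1$ and the degree of its numerator. The initial tests have total cost $O((n+t)E)$. Each level adds $L^{O(t)}$ tests of cost at most $e$, so every $\cT^+$ has total cost $EL^{O(t)}$. As there are $L^{O(t)}$ candidates, induction on $r$ gives
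\begin{equation}\label{eq:costs}
\sum_{\text{nodes of depth }r}\ \prod_{i=1}^r\mathrm{cost}(g_i)\le\bigl(EL^{O(t)}\bigr)^r.
\end{equation}
This bounds the number of nodes.

(b) Choose the thresholds one at a time. Adding a test $h-\gamma$ preserves (N1) if $\gamma$ is a regular value of $h$ on each manifold cut out in $Z$ by at most $t-r$ earlier tests. On such a manifold, the critical points of $h$ are defined by the vanishing of minors. Add a variable for the inverse of the polynomial defining $U^+$ (or $U$, for the initial tests). The critical set becomes an algebraic subset of $\RR^{n+t+1}$ defined in degree $O(te)$. By Sard's theorem, $h$ is constant on each of its connected components.

So at most $2^{L^{O(1)}}$ values of $\gamma$ are forbidden. There are at most $2^{L^{O(1)}}$ thresholds in the tree, and a union bound concludes.

(c) By (N1), the points of $Z$ at a leaf are nondegenerate solutions of the system formed by $F$ and the numerators of $g_1,\dots,g_t$. Apply B\'ezout's inequality and \eqref{eq:costs}.
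\end{proof}

\subsection{The error}

Assume that (N1) holds throughout. List all pairs formed by a leaf and a point $z$ of nonzero weight in its set $Z$. For the $j$-th pair, let $\psi_j=\phi(z)\in\cP_t$, and let $a_j$ be the weight of $z$ times its orientation. Then $\|\psi_j\|\le1$ and $|a_j|\le2^t$.

\begin{proposition}\label{prop:cubes}
There are at most $E^{n+t}L^{O(t^2)}$ pairs $(a_j,\psi_j)$, and
\[
\Bigl\|N-\sum_ja_j\ind_{\psi_j}\Bigr\|_{L^1(\RR^t)}\le E^{n+3t}L^{O(t^2)}\,2^{-L}.
\]
\end{proposition}

\begin{proof}
The count is Lemma~\ref{lem:size}(c). Let $\omega=\chi\,dy_1\wedge\dots\wedge dy_t$, where $\chi$ is smooth with compact support and $|\chi|\le1$. To a node $\nu$ of depth $r$ we attach the map $H_\nu(\xi,z)=\phi(z)(\xi)$ and the number
\[
\langle\nu\rangle=\sum_\epsilon w(\epsilon)\int_{[0,1]^r\times Z_\epsilon}H_\nu^*\omega .
\]
For the root, this is $\int\chi N$. By \eqref{eq:ind}, the sum over the leaves is $\int\chi\sum_ja_j\ind_{\psi_j}$. It suffices to bound the difference of these two numbers uniformly in $\chi$. We compare a node $\nu$ of depth $r<t$ with the sum over its children.

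Fix a candidate $c$. Put $C=\sum_\epsilon w_c(\epsilon)Z_\epsilon$ and $H(\sigma,\xi,z)=\phi_c(z)(\sigma,\xi)$. The form $H^*\omega$ is closed, because $\omega$ has top degree. By Stokes' formula, its integral vanishes on the chain
\[
\partial\bigl([0,1]^{r+1}\times C\bigr)=\partial[0,1]^{r+1}\times C+(-1)^{r+1}[0,1]^{r+1}\times\partial C.
\]
Our convention orients $Z\cap\{g=0\}$ as the boundary of $Z\cap\{g\le0\}$. By \eqref{eq:weight}, the second term therefore contributes the sum of $\langle\nu'\rangle$ over the children $\nu'$ with candidate $c$. In the first term, the facet $\{\sigma=0\}$ has sign $-1$, and $H=H_\nu$ on it. By \eqref{eq:split}, these facets contribute $-\langle\nu\rangle$ after summation over $c$. It remains to bound the integral over $T\times C$, where $T$ is one of the other $2r+1$ facets of the cube.

Let $A$ be the union of the cells with $w_c\ne0$. Since $Yu=1$, the set $\{u=0\}$ has measure zero in $A$. Away from it, define
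\[
V=Y+\frac{1-\sigma}{u}\,\frac{\partial}{\partial\sigma}.
\]
This field is tangent to $T\times Z$, because $T$ is defined by $\sigma=1$ or by fixing a coordinate of $\xi$. We have $Vu=1$ and $V(-u\sigma)=-1$. So the derivative of \eqref{eq:phic} telescopes:
\[
VH=\frac{(Y^{\ell+1}\phi)(z)(\xi)}{\ell!}\,(-u\sigma)^\ell .
\]
By \eqref{eq:bounds}, the coordinates $H_1,\dots,H_t$ of $H$ satisfy $|VH_i|\le(L+1)^t2^{-L}$ and $|H_i|\le(L+1)^t$ on $T\times A$. This set has dimension $t$, so $du\wedge dH_1\wedge\dots\wedge dH_t=0$ on it. Contracting with $V$ gives
\[
dH_1\wedge\dots\wedge dH_t=\sum_{i=1}^t\pm(VH_i)\;du\wedge\bigwedge_{k\ne i}dH_k .
\]

The map $(u,(H_k)_{k\ne i})$ sends $T\times A$ into a box of volume $L^{O(t^2)}$. A noncritical preimage of a given value is a nondegenerate solution of a square system in $\bx$, $\by$ and the $r$ coordinates of $T$. This system consists of the $n$ equations $F=0$ and of $r+t$ equations of degree at most $e+tL$. By the area formula and B\'ezout's inequality,
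\[
\int_{T\times A}\Bigl|du\wedge\bigwedge_{k\ne i}dH_k\Bigr|\le E^n(e+tL)^{2t}L^{O(t^2)}.
\]
Distinct cells overlap in measure zero and $|w_c|\le2^t$. Hence
\[
\Bigl|\int_{T\times C}H^*\omega\Bigr|\le E^{n+2t}L^{O(t^2)}2^{-L}.
\]
Summing over the facets, the candidates and the $E^tL^{O(t^2)}$ nodes proves the claim.
\end{proof}

\section{Approximate one-block QE algorithm}\label{sec:algo}

\subsection{Hermite matrices of a polynomial cube}

A small perturbation turns $\psi(\xi)-\by$ into a Gr\"obner basis with constant leading coefficients. This is the favorable situation of \cite{LS21,LS22}, in which parametric Hermite matrices have polynomial entries.

\begin{lemma}\label{lem:hermite}
Let $\psi\in\cP_t$ with $\|\psi\|\le1$. Suppose we are given $\bar\psi\in\cP_t$ with coefficients in $2^{-L}\ZZ$ and $\|\psi-\bar\psi\|\le2^{-L}$. In $L^{O(t^2)}$ bit operations, one can compute a polynomial map $\tilde\psi$ and $L^{O(t)}$ nonzero polynomials $q_k\in\ZZ[\by]$, of degree and bit size $L^{O(t)}$, such that
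\[
\|\ind_\psi-\ind_{\tilde\psi}\|_{L^1}\le L^{O(t^2)}2^{-L},\qquad 2^t\ind_{\tilde\psi}=\sum_k\sign q_k\quad\text{almost everywhere.}
\]
\end{lemma}

\begin{proof}
Put $d=tL+1$ and $\tilde\psi_i=\bar\psi_i+2^{-L}\xi_i^d$. On $[0,1]^t$, the maps $\psi$ and $\tilde\psi$ differ by at most $L^{O(t)}2^{-L}$, and their partial derivatives are bounded by $L^{O(t)}$. Apply Stokes' formula to the linear homotopy between them. For $|\chi|\le1$, their integrals \eqref{eq:ind} differ by an integral over $[0,1]\times\partial[0,1]^t$, which is at most $L^{O(t^2)}2^{-L}$ by Hadamard's inequality. This proves the first claim.

The polynomial $2^L(\tilde\psi_i-y_i)$ has integer coefficients and equals $\xi_i^d$ plus terms of lower degree. So the quotient of $\ZZ[\by][\xi]$ by these $t$ polynomials is free over $\ZZ[\by]$, with a monomial basis of size $d^t$. For $I\subset\{1,\dots,t\}$, let $\mathcal H_I(\by)$ be the Hermite matrix, in this basis, of
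\[
h_I=\det\jac(\tilde\psi)\prod_{i\in I}\xi_i(1-\xi_i).
\]
Its entries are traces of polynomials of degree and bit size $L^{O(1)}$. Each round of reduction lowers the degree in $\xi$ and adds $L^{O(1)}$ bits. So the entries have degree and bit size $L^{O(1)}$.

For almost every $\by$, no real solution of $\tilde\psi(\xi)=\by$ has a coordinate equal to $0$ or $1$. Expanding $\prod_i\bigl(1+\sign(\xi_i(1-\xi_i))\bigr)$ then shows that the signatures of the $\mathcal H_I(\by)$ sum to $2^t\ind_{\tilde\psi}(\by)$.

Over $\QQ(\by)$, the quotient algebra is the field $\QQ(\xi)$. In particular the $\tilde\psi_i$ are algebraically independent, so $h_I\ne0$. The trace form of this field is nondegenerate, so $\det\mathcal H_I\ne0$. Find a point $\by_0$ with integer coordinates between $0$ and $\deg\det\mathcal H_I$ at which the determinant is nonzero. By symmetric Gaussian elimination, find an invertible integer matrix $M$ of bit size $L^{O(t)}$ such that $M^T\mathcal H_I(\by_0)M$ is diagonal. The leading principal minors $m_k$ of $M^T\mathcal H_IM$ are then nonzero polynomials. We return the products $m_{k-1}m_k$ for all $k$ and $I$. They have degree and bit size $L^{O(t)}$, and are computed by interpolation in $L^{O(t^2)}$ bit operations.
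\end{proof}

\subsection{Description}

We first replace $\by$ by $4\by$ in $\Psi$, which adds at most $2D$ to $\tau$. In the rest of this section, $S$ denotes the rescaled set, which must be described on $[-\frac14,\frac14]^t$. Let $\kappa=(sD)^{O(n)}$ bound the number of intervals in which $S$ meets a line. Let $\eta$ be the largest power of two with
\[
16\,t\kappa\,\eta\le2^{-b-2t},\qquad\text{and define $\beta$ by}\qquad2^{-\beta}=\eta^t/32.
\]
Then $\beta=O(B^2)$. We take $L=c_0B^3$, where $c_0$ is a large absolute constant. The two requirements of Section~\ref{sec:cubes} on $L$ hold. Moreover, the total error of Proposition~\ref{prop:cubes} and Lemma~\ref{lem:hermite} satisfies
\begin{equation}\label{eq:L}
E^{n+3t}L^{O(t^2)}2^{-L}\le2^{-\beta},
\end{equation}
because the logarithm of the factor in front of $2^{-L}$ is $O(B^2\log L)$. The integers $K=B^{O(1)}$ and $G=2^{B^{O(1)}}$ are fixed in the proof of Proposition~\ref{prop:correct}.

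\begin{algorithm}[ht]
\small
\DontPrintSemicolon
\KwData{A formula $\Psi$ and a precision $b$.}
\KwResult{A $2^{-b}$-solution, with probability at least $2/3$.}
Rescale $\by$, and form the system $F$ of \eqref{eq:F} with the $R_i$ of Proposition~\ref{prop:R}\;
Draw the thresholds and build the tree of Section~\ref{sec:cubes}\;
Solve the systems of the leaves, and compute the $a_j$ and roundings $\bar\psi_j$ of the $\psi_j$\;
Apply Lemma~\ref{lem:hermite} to each $\bar\psi_j$. For each polynomial $q$ that it returns, put $|a_j|$ copies of $\sign(a_j)\,q$ in a list $(q_k)$\;
Draw $\bv_1,\dots,\bv_K$ independently and uniformly from the $G$-grid of $[-\eta,\eta]^t$\;
\Return $\Maj_j\Maj_k\bigl(q_k(\by/4+\bv_j)>0\bigr)$, with denominators cleared\;
\caption{\textsf{Approximate one-block quantifier elimination}}
\label{algo}
\end{algorithm}

\subsection{Correctness of Algorithm~\ref{algo}}

\begin{proposition}\label{prop:correct}
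Assume that (N1) holds throughout the tree and that line 3 is executed correctly. Then, with probability at least $9/10$ over the $\bv_j$, the output is a $2^{-b}$-solution.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:cubes}, Lemma~\ref{lem:hermite} and \eqref{eq:L}, the functions $N$ and $\sum_ja_j\ind_{\tilde\psi_j}$ are at $L^1$-distance at most $2^{-\beta}$. Both take integer values. Hence $2^tN=\sum_k\sign q_k$ outside a set of measure at most $2^{-\beta}$.

Let $\Phi_0=\Maj_k(q_k>0)$, and let $A$ be the set of points of $[-\frac12,\frac12]^t$ at which $\Phi_0$ and $S$ disagree. By \eqref{eq:NS} and Proposition~\ref{prop:R},
\[
\vol(A)\le2^{1-\beta}=\eta^t/16.
\]
By exact elimination applied to $S$, the set $A$ is described by $2^{B^{O(1)}}$ polynomials of degree $2^{B^{O(1)}}$. Lemma~\ref{lem:grid} gives a power of two $G=2^{B^{O(1)}}$ such that, for every $\by$, a random grid point $\bv$ satisfies $\by+\bv\in A$ with probability at most $1/8$.

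By the bound on sign conditions, the translates of $A$ cut out at most $(K2^{B^{O(1)}})^t$ subsets from any $K$ points. The sampling bound thus gives $K=B^{O(1)}$ such that, with probability at least $9/10$,
\[
\#\{j\mid\by+\bv_j\in A\}\le 3K/8\qquad\text{for all }\by .
\]

Assume this, and let $\Phi(\by)=\Maj_j\Phi_0(\by+\bv_j)$. Fix $\by\in[-\frac14,\frac14]^t$. At least $K/2$ of the values $\Phi_0(\by+\bv_j)$ equal $\Phi(\by)$. So for at least $K/8$ indices $j$,
\begin{equation}\label{eq:vote}
\Phi(\by)\iff\by+\bv_j\in S .
\end{equation}
As $4\eta\le2^{-b}$, this gives (P1) in the original coordinates.

For fixed $j$, the set of $\by\in[-\frac14,\frac14]^t$ such that exactly one of $\by$ and $\by+\bv_j$ lies in $S$ has measure at most $2t\kappa\eta$. Indeed, we may add the coordinates of $\bv_j$ one at a time, and on each line $S$ has at most $2\kappa$ endpoints. By \eqref{eq:vote}, a point at which $\Phi$ is wrong lies in at least $K/8$ of these $K$ sets. Such points have measure at most $16t\kappa\eta\le2^{-b-2t}$. Undoing the rescaling multiplies measures by $4^t$, which gives (P2).
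\end{proof}

\section{Complexity analysis}\label{sec:cost}

We call a quantity \emph{admissible} if it is at most $\bigl(\tau|\Psi|(sD)^{n+t}B^{t^2}\bigr)^{O(1)}$. The number of nodes, the degree bound $e$, and the bit sizes of the $R_i$ are admissible.

\begin{lemma}\label{lem:treecost}
Lines 1 and 2 of Algorithm~\ref{algo} have admissible cost.
\end{lemma}

\begin{proof}
This is clear for line 1, since $F$ has $O(E)^{n+t}$ terms. At each node, the new numerators and denominators are obtained by $L^{O(t)}$ ring operations and applications of the derivations $J\partial_j$. These operations are well defined in $\ZZ[\bx,\by]/\langle F\rangle$, and we perform them on normal forms. Passing to the normal form does not change a function on $W$ and does not increase its degree.

A normal form has degree less than $E$ in each $x_i$. A product of two normal forms has degree less than $2nE$ in $\bx$, and reduction lowers this degree. So each product and its reduction involve at most
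\[
\binom{2nE+n}{n}(2e+1)^t\le(9E)^n(2e+1)^t
\]
monomials, which is admissible.

Let the \emph{height} of a polynomial be the logarithm of the sum of the absolute values of its coefficients. It is subadditive under products, and differentiation adds at most the logarithm of the degree. As in Lemma~\ref{lem:size}(a), a common bound for the heights of the unreduced polynomials is therefore multiplied by $L^{O(1)}$ at each level. Reduction adds at most $e$ times the largest height of the $F_i$. So all heights are admissible.

The weights are not tabulated. They are stored through their recursive definition.
\end{proof}

\begin{lemma}\label{lem:leafcost}
Line 3 can be executed at admissible cost, with error probability at most $1/10$.
\end{lemma}

\begin{proof}
We use \cite[Thm.~1]{SS}, with a single block of variables. Given a square integer system, that algorithm returns a rational univariate parametrization of its nondegenerate complex solutions with probability at least $21/32$. Otherwise it fails or returns a parametrization of smaller degree. Its bit cost, including the generation of a random prime, is polynomial in the number of variables, the product of the degrees, the number of terms and the bit size.

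At each leaf we apply it to $F$ and the numerators of $g_1,\dots,g_t$. The product of the degrees is at most $E^ne^t$, so the cost is admissible. We repeat each call $L^{O(1)}$ times and keep an answer of largest degree. Then all leaves are solved correctly with probability at least $9/10$.

We substitute the parametrization into $Q$ and into the numerators and denominators of the tests, of $\det(\partial_jg_i)$ and of $\phi$. This gives univariate polynomials of admissible degree and bit size. Isolating the real roots, determining signs at them and approximating values to $L+1$ bits take polynomial time \cite[Ch.~10]{BPR}. The real solutions with $Q\ne0$ are the points of $Z$, and we obtain their sign vectors, their orientations and the $\bar\psi_j$.

Finally, by \eqref{eq:weight}, the weight of a point $z$ is a signed sum of at most $2^t$ values of the weight of the root. The sign vectors involved are realized near $z$, because $g_1,\dots,g_t$ are local coordinates there. As $R_2\ge R_1$, each of them certifies at most one sign for each $f_i$. So each of these values needs at most one evaluation of $\Psi$.
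\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:size}(b), Lemma~\ref{lem:leafcost} and Proposition~\ref{prop:correct}, the algorithm succeeds with probability at least $7/10$. Its cost is then admissible by Lemmas~\ref{lem:treecost}, \ref{lem:leafcost} and~\ref{lem:hermite}. We stop any run that exceeds this bound.

By Proposition~\ref{prop:cubes} and Lemma~\ref{lem:hermite}, the list $(q_k)$ has $E^{n+t}L^{O(t^2)}$ entries, of degree and bit size $L^{O(t)}$. The $K=B^{O(1)}$ shifts have $B^{O(1)}$ bits each. So every polynomial of the output has degree and bit size $B^{O(t)}$, and dense length $B^{O(t^2)}$. Since $E=O(sD)$ and $L=B^{O(1)}$, the bound on the length follows.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Constants may now depend on $n$ and $t$. Let $k=n+t$ and $d=\lfloor D/(2k)\rfloor$. Let $T_d$ be the Chebyshev polynomial, and let $\mathcal N\subset[-1,1]^k$ be the $k$-fold product of its set of roots. Distinct roots are at distance at least $d^{-2}$. Define
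\[
\lambda(z)=\Bigl(\frac{z_1+\sum_{i>t}\alpha_iz_i}{n+1},\,z_2,\dots,z_t\Bigr),\qquad\alpha\in[0,1]^n.
\]
If two points of $\mathcal N$ differ in a coordinate $i>t$, then for uniform $\alpha$ their images are within $\delta$ of each other with probability $O(\delta d^2)$. Otherwise their images are always at distance $\Omega(d^{-2})$. So there is a rational $\alpha$ for which the $d^k$ images, which lie in $[-1,1]^t$, are pairwise at distance at least $d^{-O(1)}$.

For $\mathcal M\subset\mathcal N$, let $h$ be the polynomial of degree less than $d$ in each variable that equals $0$ on $\mathcal M$ and $1$ on $\mathcal N\setminus\mathcal M$. The Lagrange polynomials at the roots of $T_d$ are bounded by $2$ on $[-1,1]$. By Markov's inequality, $h$ is $d^{O(1)}$-Lipschitz on $[-1,1]^k$. Put
\[
f=\sum_{i=1}^kT_d(z_i)^2+h^2-d^{-2C},
\]
where $C$ is a large integer constant. Then $\deg f\le D$. If $f(z)\le0$, then $z$ lies in $[-1,1]^k$ within $d^{-C}$ of a point of $\mathcal N$. This point belongs to $\mathcal M$, because $|h(z)|\le d^{-C}$. Conversely, $f<0$ on a closed ball of radius $d^{-O(C)}$ around each point of $\mathcal M$. Both properties persist when the coefficients of $h$ are replaced by close rational numbers.

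Take the coordinates $\by=\lambda(z)$ and $\bx=(z_{t+1},\dots,z_k)$, and clear denominators. As $f\to+\infty$ along the fibers, the equation $f=0$ has $S=\lambda(\{f\le0\})$. For $b\ge c_1\log D$ and $z\in\mathcal N$, the $2^{-b}$-neighborhood of $\lambda(z)$ is contained in $S$ if $z\in\mathcal M$, and is disjoint from $S$ otherwise. By (P1), any $2^{-b}$-solution determines $\mathcal M$. There are $2^{d^k}$ choices of $\mathcal M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $l_k=1+y_1+\dots+y_k$. The conditions
\[
t^Dx_1=l_{t-1}^D,\qquad x_2=x_1^D,\quad\dots,\quad x_n=x_{n-1}^D,\qquad y_t>x_n^D
\]
give $S=\{p>0\}$ with $p=y_t-(l_{t-1}/t)^\Delta$. A formula that is correct almost everywhere in the cube contains a nonzero multiple of $p$. Otherwise all its polynomials would have constant sign near some zero of $p$ inside the cube. This multiple has degree at least $\Delta$, and its lowest nonzero coefficient with respect to $y_t$ is divisible by $l_{t-1}^\Delta$.

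It remains to show, for all $\Delta\ge0$, that a nonzero multiple $q\in\RR[y_1,\dots,y_k]$ of $l_k^\Delta$ has at least $\binom{\Delta+k}{k}$ terms. For $k=1$, this is the classical fact that, in characteristic zero, a polynomial with a nonzero root of multiplicity $\Delta$ has at least $\Delta+1$ terms.

For $k\ge2$, write $q=\sum_jq_jy_k^j$, and let $v_j$ be the multiplicity of $l_{k-1}$ in $q_j\ne0$. Substitute $y_k=l_{k-1}z$, divide by the largest possible power of $l_{k-1}$, and reduce modulo $l_{k-1}$. The result is a nonzero multiple of $(1+z)^\Delta$, so at least $\Delta+1$ powers $z^j$ occur in it. These indices $j$ have the same value of $v_j+j$, so their $v_j$ are distinct. By induction, $q$ has at least $\sum_{v=0}^\Delta\binom{v+k-1}{k-1}=\binom{\Delta+k}{k}$ terms.
\end{proof}

\end{document}
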